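# How much can a shifted dataset help? Minimax rates for data integration under prior probability shift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A primary sample of size $n_1$ can be combined with a sample of size $n_2$ whose outcome distribution has shifted, provided that the two share the distribution of the covariates given the outcome. Huang, Qin and Huang (2024) gave a profile likelihood estimator for this problem that is efficient at a fixed parameter value. We determine the minimax rate, in probability, for the regression slope as $n_1\to\infty$ with $n_2\ge n_1$ arbitrary, and we show that their estimator attains it. We assume a regular real-analytic model with a compact parameter set of fixed dimension. The covariates and shifted outcomes are bounded, and their unknown distributions dominate a multiple of the uniform distribution. In linear regression with known error shape and unknown scale, exactly three rates occur: $n_1^{-1/2}$ for normal errors, $(n_1n_2)^{-1/4}$ for log-gamma errors and nonnormal tilted exponential power errors, and $n_2^{-1/2}$ for all others. In one-parameter generalized linear models, only the canonical link gives $n_2^{-1/2}$, and no other link improves on $(n_1n_2)^{-1/4}$. The probit and complementary log-log links have rate $n_1^{-1/3}n_2^{-1/6}$ when an explicit critical value lies inside the range of the intercept. For normal errors, we also find the exact variance that remains when shifted data are unlimited.

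**KEYWORDS:** dataset shift; link function; minimax lower bound; profile likelihood; weak identification.

## 1 INTRODUCTION

Representative data are often scarce, while data selected on the outcome are plentiful. A small cohort may be accompanied by a large case-control study, and a small housing survey by a registry in which inclusion depends on price. Selection on the outcome changes its marginal distribution and preserves the conditional distribution of the covariates given the outcome. This is prior probability shift. An investigator who can enlarge the second dataset cheaply needs to know how much precision that will buy.

Huang et al. (2024) combined the two datasets through a profile likelihood, with a parametric regression model in the primary population and unspecified marginal distributions. They proved semiparametric efficiency at a fixed parameter value when the fraction of primary observations converges. This leaves two questions. The first is how the attainable error depends on the two sample sizes when the shifted sample is much larger. The second is whether another estimator could do better in that regime.

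Earlier work on outcome-dependent sampling describes what a shifted sample can identify. The logistic slope can be estimated efficiently from case-control data alone (Prentice and Pyke, 1979; Breslow et al., 2000), and the logit is the only link for which such sampling changes nothing but the intercept (Kagan, 2001). K. Chen (2001) developed likelihood theory for parametric models under response-biased sampling, and Osius (2009) treated odds ratio models. H. Y. Chen (2011) used the odds ratio function to study identifiability and observed that some identifiable parameters are very poorly estimated. Closest to our question, Y.-C. Chen (2026) studied when a massive auxiliary sample gives a small sample the precision of the combined data, using an exponential family and a parametric model for the shift. Rates that involve products of two sample sizes have also appeared in nonparametric transfer learning (Xiang et al., 2026; Zamolodtchikov, 2026). To our knowledge, minimax rates for the model of Huang et al. (2024) with unbalanced samples have not been obtained.

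We obtain these rates for analytic linear and one-parameter generalized linear models, under the boundedness and regularity conditions of Section 2.1. Identifiability alone does not determine them. For example, consider linear regression with extreme value errors, which is Weibull regression on the log scale. The slope is estimated at rate $n_2^{-1/2}$ at every fixed parameter value, yet no estimator has a uniform rate better than $(n_1n_2)^{-1/4}$. With logistic errors, the uniform rate is $n_2^{-1/2}$. For probit regression, the effective sample size is $n_1^{2/3}n_2^{1/3}$ if the range of baseline prevalences has a critical value, about 7.4%, in its interior.

These losses have a common cause. When the slope is small, the shifted sample accurately determines the slope multiplied by a factor that depends on the intercept or scale. In the slower models, it can learn that factor only from terms of second or higher order in the slope, if at all. The primary sample determines the factor to order $n_1^{-1/2}$, and the least favorable slope balances the two sources. This is a form of weak identification in the sense of Andrews and Cheng (2012).

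Section 2 gives matching upper and lower bounds for a general analytic model. Section 3 uses them to classify error densities and links, and computes the variance floor under normal errors. Section 4 treats standard examples, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials that follow the main text.

## 2 UPPER AND LOWER BOUNDS UNDER PRIOR PROBABILITY SHIFT

### 2.1 Model and profile likelihood estimation

We observe independent random samples $\mathcal D_1=\{(Y_{1i},X_{1i})\}_{i\le n_1}$ and $\mathcal D_2=\{(Y_{2j},X_{2j})\}_{j\le n_2}$. Throughout, $n_2\ge n_1$ and $n=n_1+n_2$. In the primary population, $X_1\sim G$, and $Y_1$ given $X_1=x$ has density $f(y\mid x;\theta)$ with respect to a fixed measure. In the shifted population, $Y_2\sim F$, and $X_2$ given $Y_2=y$ has distribution

$$
\frac{f(y\mid x;\theta)\,dG(x)}{\int f(y\mid u;\theta)\,dG(u)}. \tag{1}
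$$

The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The covariates lie in the closed unit ball $B\subset\mathbb R^p$. The shifted outcomes lie in a set $\mathcal Y$ of possible outcome values, which is either a nondegenerate compact interval or a finite set with at least two points. Primary outcomes are not restricted to $\mathcal Y$. Deleting shifted observations whose outcomes fall outside a chosen window preserves (1).

Let $U_B$ and $U_{\mathcal Y}$ be the uniform distributions on $B$ and $\mathcal Y$. For a fixed $c_0\in(0,1)$, we work with the class

$$
\mathcal P=\{(\theta,G,F):\ \theta\in\Theta,\ G\ge c_0U_B,\ F\ge c_0U_{\mathcal Y}\}.
$$

No smoothness is imposed on $G$ or $F$. Conditions 1–3 in Section S1 require analyticity of $\log f$ and ordinary regularity of the primary likelihood.

Write $(Y_i,X_i)$, $i\le n$, for the pooled observations. The estimator $\widehat\theta$ of Huang et al. (2024) is a global maximizer over $\Theta$ of

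$$
\ell_{\rm pr}(\theta)=\sum_{i=1}^n\log f(Y_i\mid X_i;\theta)+\max_{\mathbf p}\Big\{\sum_{i=1}^n\log p_i-\sum_{j=1}^{n_2}\log\sum_{i=1}^nf(Y_{2j}\mid X_i;\theta)p_i\Big\},
$$

where $\mathbf p$ ranges over probability vectors.

### 2.2 What each dataset determines

Fix $y_0\in\mathcal Y$. Define the log odds ratio function and the associated distance by

$$
\Lambda_\theta(y,x)=\log\frac{f(y\mid x;\theta)f(y_0\mid 0;\theta)}{f(y\mid 0;\theta)f(y_0\mid x;\theta)},\qquad
\Delta(\theta,\tilde\theta)=\sup_{\mathcal Y\times B}|\Lambda_\theta-\Lambda_{\tilde\theta}|.
$$

The first theorem shows that the profile likelihood learns $\theta$ at the rate of the primary sample and $\Lambda_\theta$ at the rate of the shifted sample. It does not require $\Lambda_\theta$ to identify $\theta$, and it places no upper bound on $n_2/n_1$.

**Theorem 1 (Upper bound)** *Assume Conditions 1–3. For every $\epsilon>0$ there is an $M$ such that, for all $n_2\ge n_1\ge M$ and all $(\theta,G,F)\in\mathcal P$, with probability at least $1-\epsilon$,*

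$$
|\widehat\theta-\theta|\le Mn_1^{-1/2}\quad\text{and}\quad\Delta(\widehat\theta,\theta)\le Mn_2^{-1/2}.
$$

The second theorem shows that no procedure can reliably distinguish parameters that are close on both scales.

**Theorem 2 (Lower bound)** *Assume Conditions 1–3. There is a $c_1>0$ with the following property. Suppose that $\theta_0,\theta_1\in\Theta$ satisfy*

$$
|\theta_0-\theta_1|\le c_1n_1^{-1/2}\quad\text{and}\quad\Delta(\theta_0,\theta_1)\le c_1n_2^{-1/2}.
$$

*Then every estimator $\check\psi$ of a vector-valued function $\psi(\theta)$ satisfies*

$$
\sup_{\mathcal P}{\rm P}\big\{|\check\psi-\psi(\theta)|\ge\tfrac12|\psi(\theta_0)-\psi(\theta_1)|\big\}\ge\tfrac14 .
$$

The proofs are in Sections S3 and S4. Together, the theorems reduce the problem to a modulus of continuity, in the spirit of Donoho and Liu (1991), with one constraint for each dataset.

## 3 MINIMAX RATES FOR THE SLOPE

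In the following models, $\theta$ contains an intercept $\alpha$ and a slope $\beta\in\mathbb R^p$. The intercept ranges over a nondegenerate compact interval $I$, and the slope over a ball $|\beta|\le b_0$ with $b_0>0$. We say that *the slope has rate* $r=r(n_1,n_2)$ if both of the following hold.

(a) There is a $c>0$ such that $\sup_{\mathcal P}{\rm P}(|\check\beta-\beta|\ge cr)\ge1/4$ for every estimator $\check\beta$ and all $n_2\ge n_1\ge1$.

(b) For every $\epsilon>0$ there is an $M$ such that the profile likelihood estimator satisfies $\sup_{\mathcal P}{\rm P}(|\widehat\beta-\beta|>Mr)\le\epsilon$ for all $n_2\ge n_1\ge M$.

Thus $r$ is the minimax rate, and $\widehat\beta$ attains it. We call $r^{-2}$ the effective sample size.

### 3.1 Linear regression

Suppose that

$$
Y_1=\alpha+\beta^{\rm T}X_1+\sigma\varepsilon, \tag{2}
$$

where $\varepsilon$ is independent of $X_1$ and has a known positive density $g$. The scale $\sigma$ ranges over $[\sigma_-,\sigma_+]$, with $0<\sigma_-<\sigma_+$, and $\mathcal Y$ is an interval.

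**Theorem 3 (Classification of error densities)** *In model (2), suppose that $\log g$ is real analytic on $\mathbb R$ and that Condition 3 holds.*

*(i) If $g$ is normal, the slope has rate $n_1^{-1/2}$.*

*(ii) The slope has rate $(n_1n_2)^{-1/4}$ if, for some constants $a_1,a_2,a_3$,*

$$
g(t)\propto\exp(a_1t-a_2e^{a_3t})\quad\text{or}\quad g(t)\propto\exp\{a_1t-a_2(t-a_3)^{2m}\},\quad m\in\{2,3,\ldots\}.
$$

*(iii) For every other $g$, the slope has rate $n_2^{-1/2}$.*

The families in (ii) are the log-gamma densities and the exponentially tilted exponential power densities. Among the error distributions covered, the normal is the only one for which shifted data never improve the minimax rate. The proof, in Section S5, also gives $\widehat\beta-\beta=O_p(n_2^{-1/2})$ at every fixed $\theta$ for every nonnormal $g$. Rates at a fixed parameter value therefore cannot separate cases (ii) and (iii).

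### 3.2 Generalized linear models

Now let $\theta=(\alpha,\beta)$ and

$$
f(y\mid x;\theta)=\exp[yL(t)-A\{L(t)\}],\qquad t=\alpha+\beta^{\rm T}x, \tag{3}
$$

where $A$ is the cumulant function of a nondegenerate one-parameter exponential family. We assume that $L$ is real analytic with $L'>0$ on a neighborhood of $I+[-b_0,b_0]$, and that its values lie in the interior of the natural parameter space. The rate is governed by

$$
V(t)=1/L'(t).
$$

For a binary outcome with success probability $H(t)$, this is $V=H(1-H)/H'$. The link is canonical, up to an affine change of $t$, exactly when $V$ is constant. Put

$$
\rho_k=(n_1^{k+1}n_2)^{-1/(2k+4)},\qquad\text{so that}\quad\rho_0=(n_1n_2)^{-1/4},\quad\rho_1=n_1^{-1/3}n_2^{-1/6}.
$$

**Theorem 4 (Classification of links)** *Consider model (3) under the assumptions above.*

*(i) If $V$ is constant, the slope has rate $n_2^{-1/2}$.*

*(ii) If $V$ is affine and nonconstant, the slope has rate $n_1^{-1/2}$.*

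*(iii) Suppose that $V$ is not affine. Then the lower bound (a) holds with $r=\rho_0$. If, in addition, $V''$ is nonzero at the endpoints of $I$, the slope has rate $\max(\rho_0,\max_ar_a)$. Here $a$ runs over the finitely many zeros of $V''$ in $I$, and a zero of order $k$ contributes*

$$
r_a=\begin{cases}
\rho_1, & V'(a)\ne0,\ k=1,\\
\min\{\rho_k,\ n_2^{-1/(k+3)}\}, & V'(a)\ne0,\ k\ge2,\\
n_1^{-(k+3)/3}\,n_2^{-1/6}, & V'(a)=0,\ k\text{ odd},\\
\rho_0, & V'(a)=0,\ k\text{ even}.
\end{cases}
$$

The proof is in Section S6. The theorem is a quantitative counterpart of Kagan's (2001) characterization of the logit. Any fixed analytic departure from the canonical link reduces the order of the effective sample size from $n_2$ to at most $(n_1n_2)^{1/2}$. Every case in (iii) occurs, as one sees by taking $V(t)=2+t+t^{k+2}$ or $V(t)=2+t^{k+2}$ near $t=0$.

### 3.3 The variance floor under normal errors

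Under normal errors, shifted data can improve only the constant, and its limiting value has a closed form. Let $\Sigma_\kappa$ be the efficient information for $\theta$ per observation when $n_1/n\to\kappa\in(0,1)$. Its inverse is the efficiency bound in Theorem 4 of Huang et al. (2024). The corresponding bound for $n_1^{1/2}(\widehat\beta-\beta)$ is $\kappa(\Sigma_\kappa^{-1})_{\beta\beta}$.

**Theorem 5 (Variance floor)** *In model (2), let $g$ be standard normal, and let $(\theta,G,F)\in\mathcal P$ with $\theta$ interior to $\Theta$. As $\kappa\downarrow0$, the matrix $\kappa(\Sigma_\kappa^{-1})_{\beta\beta}$ decreases in the positive semidefinite order to*

$$
\frac{4\sigma^4}{J}\,\beta\beta^{\rm T},\qquad J={\rm Var}(Y_1^2)-\frac{{\rm Cov}(Y_1,Y_1^2)^2}{{\rm Var}(Y_1)}. \tag{4}
$$

The proof is in Section S7. The floor does not depend on $F$, and its rank is at most one. Unlimited shifted data determine the direction of a nonzero slope, while the precision of its length is limited by the primary sample.

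## 4 EXAMPLES

### 4.1 Standard regression models

Table 1 applies Theorems 3 and 4 to familiar models. The required calculations are in Section S8.

For the probit link, $V''$ has exactly two zeros, at approximately $\pm1.45$. They correspond to success probabilities of about 7.4% and 92.6% at $x=0$. For the complementary log-log link, $V''$ has exactly one zero, at approximately $0.58$. Each of these zeros is simple and has $V'\ne0$. We call them critical intercepts and assume that none is an endpoint of $I$.

**TABLE 1** Minimax rates for the slope and orders of the effective sample size.

| Model | Rate | Effective sample size |
|---|---|---|
| Linear, with logistic or Student $t$ errors | $n_2^{-1/2}$ | $n_2$ |
| Binary with logit link; Poisson with log link | $n_2^{-1/2}$ | $n_2$ |
| Weibull with unknown shape; exponential with log link | $(n_1n_2)^{-1/4}$ | $(n_1n_2)^{1/2}$ |
| Binary with cauchit link | $(n_1n_2)^{-1/4}$ | $(n_1n_2)^{1/2}$ |
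| Probit or complementary log-log, no critical intercept in $I$ | $(n_1n_2)^{-1/4}$ | $(n_1n_2)^{1/2}$ |
| Probit or complementary log-log, a critical intercept in $I$ | $n_1^{-1/3}n_2^{-1/6}$ | $n_1^{2/3}n_2^{1/3}$ |
| Linear with normal errors; Poisson with identity link | $n_1^{-1/2}$ | $n_1$ |

With $n_1$ held fixed, halving the rate requires multiplying $n_2$ by 4 for logistic regression, by 16 for Weibull regression, and by 64 for probit regression with a critical intercept.

### 4.2 A published simulation design

Expression (4) remains a lower bound when the covariate and the shifted outcome are normal; see Section S7. For a single normal covariate, $J=2\,{\rm Var}(Y_1)^2$. The ratio of (4) to the asymptotic variance of least squares on $\mathcal D_1$ is then

$$
2R^2(1-R^2),
$$

where $R^2$ is the coefficient of determination in the primary population.

Scenario (I) of Huang et al. (2024) has $\beta=1$, $\sigma=0.5$ and $R^2=0.8$. At $n_1=50$, their Table 1 reports standard deviations for the slope of about 0.07 without shifted data and 0.06 with $n_2=200$. The floor (4) corresponds to $(0.08/50)^{1/2}=0.04$. No amount of shifted data can bring the efficient asymptotic standard error below this value.

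## 5 DISCUSSION

In the models classified here, the estimator of Huang et al. (2024) cannot be improved in minimax rate for the slope, however much larger the shifted sample is. The value of that sample depends strongly on the error density or link. Logit and probit models give similar fits in many applications, but their effective sample sizes differ by a power of $n_2/n_1$.

The lower bounds carry over to every larger class of distributions. In particular, a linear model with an unknown error density cannot have a uniform rate better than $n_1^{-1/2}$ if it contains the normal model with unknown variance. This limits what a semiparametric extension of the method can achieve.

The upper bounds use analyticity, bounded covariates, bounded shifted outcomes and fixed dimension. They concern a global maximizer of the profile likelihood and hold in probability. Their constants depend on the model and have not been tracked. We do not address the sparse high-dimensional setting or the coverage of confidence intervals near the least favorable parameters.

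## SUPPLEMENTARY MATERIALS

### S1 Conditions and notation

Write $K_\theta(y,x)=\log f(y\mid x;\theta)$.

**Condition 1.** The function $K_\theta(y,x)$ is real analytic in $(y,x,\theta)$ on a neighborhood of $\mathcal Y\times B\times\Theta$. If $\mathcal Y$ is finite, analyticity is required only in $(x,\theta)$ for each $y\in\mathcal Y$.

**Condition 2.** There are constants $c,C>0$ such that, for all $(\theta,G,F)\in\mathcal P$ and $\tilde\theta\in\Theta$,

$$
c|\theta-\tilde\theta|^2\le{\rm E}\{K_\theta(Y_1,X_1)-K_{\tilde\theta}(Y_1,X_1)\}\le C|\theta-\tilde\theta|^2 .
$$

**Condition 3.** The $C^{d+1}(\Theta)$ norm of $\tilde\theta\mapsto K_{\tilde\theta}(Y_1,X_1)$ has a second moment that is bounded over $\mathcal P$.

Constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on the sample sizes or on the member of $\mathcal P$. The symbol $O_p$ is uniform in the same sense. Let $\|h\|_N$ denote the $C^N$ norm, with derivatives taken only in $x$ when $\mathcal Y$ is finite. We always take $N\ge p+1$.

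Every function $h$ on $\mathcal Y\times B$ has the decomposition

$$
h(y,x)=a(y)+b(x)+h^\circ(y,x),\qquad a(y)=h(y,0),\quad b(x)=h(y_0,x)-h(y_0,0). \tag{S1}
$$

For $h=K_\theta-K_{\tilde\theta}$, we have $h^\circ=\Lambda_\theta-\Lambda_{\tilde\theta}$ and $\|b\|_N\lesssim|\theta-\tilde\theta|$. Define

$$
D(h;F,G)=\frac14\int\{h(y,x)-h(y',x)-h(y,x')+h(y',x')\}^2\,dF(y)\,dF(y')\,dG(x)\,dG(x').
$$

By the two-way analysis of variance, this is the squared $L^2(F\times G)$ distance from $h$ to the additive functions.

### S2 Two lemmas

The first lemma is a Bernstein-type inequality for analytic families. Such inequalities, and the use of Noetherianity to prove them, are known; see Françoise and Yomdin (1997) and Roytwarf and Yomdin (1997). We prove the form that we need.

**Lemma 1** *Let $E$ be a Banach space, and let $\|\cdot\|_*$ be a continuous norm on $E$. Let $T$ be a real-analytic map into $E$ from a neighborhood of a compact set $S\subset\mathbb R^m$. Then $\|T(\lambda)\|_E\le C\|T(\lambda)\|_*$ for some $C$ and all $\lambda\in S$.*

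*Proof.* Otherwise there are $\lambda_j\to\lambda_0$ in $S$ with $T(\lambda_j)\ne0$ and $\|T(\lambda_j)\|_E/\|T(\lambda_j)\|_*\to\infty$.

The convergent power series at $\lambda_0$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the germs $\varphi\circ T$, where $\varphi$ ranges over the $\|\cdot\|_*$-continuous linear functionals. Each element of $\mathfrak a$ is $O(\|T(\lambda)\|_*)$ near $\lambda_0$.

Take any $\varphi\in E^*$ and any integer $l\ge1$. The Taylor coefficients of $T$ at $\lambda_0$ of degree less than $l$ span a finite-dimensional space. By the Hahn–Banach theorem, some $\|\cdot\|_*$-continuous functional agrees with $\varphi$ on that space. Hence $\varphi\circ T\in\mathfrak a+\mathfrak m^l$. Krull's intersection theorem gives $\bigcap_l(\mathfrak a+\mathfrak m^l)=\mathfrak a$, so $\varphi\circ T\in\mathfrak a$.

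The sequence $T(\lambda_j)/\|T(\lambda_j)\|_*$ is therefore weakly bounded in $E$. By the uniform boundedness principle it is bounded in norm, a contradiction. ∎

Apply the lemma to $E=\{h\in C^N:h=h^\circ\}$, with $\|h\|_*^2=D(h;U_{\mathcal Y},U_B)$ and $T(\theta,\tilde\theta)=\Lambda_\theta-\Lambda_{\tilde\theta}$. Here $\|\cdot\|_*$ is a norm because an additive function has $h^\circ=0$. The map $T$ is analytic by Condition 1 and Cauchy's estimates. For each fixed $N$, we obtain

$$
\|\Lambda_\theta-\Lambda_{\tilde\theta}\|_N\ \asymp\ \Delta(\theta,\tilde\theta)\ \asymp\ D(\Lambda_\theta-\Lambda_{\tilde\theta};U_{\mathcal Y},U_B)^{1/2}\qquad(\theta,\tilde\theta\in\Theta). \tag{S2}
$$

**Lemma 2** *Let $\mu_1,\ldots,\mu_m$ be independent, mean-zero random signed measures on $B$, $\mathcal Y$ or $\mathcal Y\times B$, each with total variation at most 2. Then $\sup_{\|h\|_N\le1}|\sum_i\int h\,d\mu_i|=O_p(m^{1/2})$.*

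*Proof.* Since $N>(p+1)/2$, the Sobolev space $H^N$ embeds in the continuous functions. The $\mu_i$ are thus bounded, independent, centered elements of its Hilbert dual. The squared dual norm of their sum has expectation $O(m)$. Finally, $\|h\|_{H^N}\lesssim\|h\|_N$. ∎

### S3 Proof of Theorem 1

Denote the true parameter by $\theta_0$, and put $K_0=K_{\theta_0}$. Substituting $p_i=e^{u_i}/\sum_le^{u_l}$ gives

$$
\ell_{\rm pr}(\theta)=\ell_1(\theta)+\max_{u\in\mathbb R^n}\mathcal L(K_\theta,u),
$$

where $\ell_1(\theta)=\sum_{i\le n_1}K_\theta(Y_{1i},X_{1i})$ and

$$
\mathcal L(K,u)=\sum_jK(Y_{2j},X_{2j})+\sum_iu_i-n_1\log\sum_ie^{u_i}-\sum_j\log\sum_ie^{K(Y_{2j},X_i)+u_i}.
$$

Let $\pi_j$ be the probability vector with $\pi_{ji}\propto p_ie^{K(Y_{2j},X_i)}$. The negative second derivative of $\mathcal L$ in the direction $(h,v)$ is

$$
n_1{\rm Var}_{\mathbf p}(v)+\sum_j{\rm Var}_{\pi_j}\{h(Y_{2j},\cdot)+v\}. \tag{S3}
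$$

Modulo constant vectors, $\mathcal L$ is strictly concave in $u$ and tends to $-\infty$ at infinity. Its maximizer is therefore unique modulo constants, and it is smooth in $K$ by the implicit function theorem. It satisfies

$$
n_1p_i+\sum_j\pi_{ji}=1\qquad(i\le n), \tag{S4}
$$

which is the fixed-point equation of Huang et al. (2024). All functions $K$ used below are uniformly bounded on $\mathcal Y\times B$. Thus $\pi_{ji}\asymp p_i$, and (S4) gives $p_i\asymp\pi_{ji}\asymp n^{-1}$ at the maximizer.

*Step 1: the fitted covariate distribution at $\theta_0$.* Let $\widehat p_i$ and $\widehat\pi_{ji}$ be the maximizing weights for $K_0$. Put $f_1(y)=\int e^{K_0(y,x)}dG(x)$ and

$$
\omega(x)=\Big\{\frac{n_1}n+\frac1n\sum_j\frac{e^{K_0(Y_{2j},x)}}{f_1(Y_{2j})}\Big\}^{-1}.
$$

Then $\omega\asymp1$ and $\|\omega\|_N\lesssim1$. Given the $Y_{2j}$, the pooled covariates are independent, and their average distribution $\bar G$ satisfies $\omega\,d\bar G=dG$. Let $P_n$ be their empirical distribution. By Lemma 2, simultaneously for all $\varphi\in C^N(B)$,

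$$
|(P_n-\bar G)\varphi|\le O_p(n^{-1/2})\|\varphi\|_N. \tag{S5}
$$

At $u_i^0=\log\omega(X_i)$, the $i$th partial derivative of $\mathcal L(K_0,\cdot)$ is

$$
1-\omega(X_i)\Big[\frac{n_1/n}{P_n\omega}+\frac1n\sum_j\frac{e^{K_0(Y_{2j},X_i)}}{P_n\{\omega e^{K_0(Y_{2j},\cdot)}\}}\Big].
$$

By (S5), this is $O_p(n^{-1/2})$ uniformly in $i$. Hence the gradient has Euclidean norm $O_p(1)$. It is also orthogonal to constant vectors.

Set $\widehat u_i=\log(n\widehat p_i)$ and $v=\widehat u-u^0$, and let $\bar v$ be the average of the $v_i$. On the segment from $u^0$ to $\widehat u$, all weights are of order $n^{-1}$. Along it, (S3) with $h=0$ is at least $c\sum_i(v_i-\bar v)^2$. Strong concavity therefore gives $\sum_i(v_i-\bar v)^2=O_p(1)$.

The derivative of $\mathbf p$ along this segment has $\ell^1$ norm at most ${\rm Var}_{\mathbf p}(v)^{1/2}=O_p(n^{-1/2})$. At $u^0$, we have $\sum_ip_i\varphi(X_i)=P_n(\omega\varphi)/P_n\omega$. Another application of (S5) now yields, simultaneously for all $\varphi$,

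$$
\Big|\sum_i\widehat p_i\varphi(X_i)-\int\varphi\,dG\Big|\le O_p(n^{-1/2})\|\varphi\|_N. \tag{S6}
$$

*Step 2: the first derivative.* For $\theta\in\Theta$, let $h=K_\theta-K_0$, $\Delta=\Delta(\theta,\theta_0)$ and $\Psi(t)=\max_u\mathcal L(K_0+th,u)$. None of the $O_p$ factors below depends on $\theta$. The envelope theorem gives

$$
\Psi'(0)=\sum_j\Big\{h(Y_{2j},X_{2j})-\sum_i\widehat\pi_{ji}h(Y_{2j},X_i)\Big\}.
$$

Decompose $h$ as in (S1). The term $a$ contributes zero. By (S4), the term $b$ contributes exactly

$$
n_1\sum_{i\le n}\widehat p_ib(X_i)-\sum_{i\le n_1}b(X_{1i}).
$$

By (S6) and Lemma 2, this is bounded by $O_p(n_1^{1/2})|\theta-\theta_0|$. This cancellation is what allows $n_2/n_1$ to be arbitrarily large.

For $h^\circ$, apply (S6) to the numerator and denominator of the weighted mean. Uniformly in $j$,

$$
\sum_i\widehat\pi_{ji}h^\circ(Y_{2j},X_i)={\rm E}\{h^\circ(Y_{2j},X_{2j})\mid Y_{2j}\}+O_p(n^{-1/2})\|h^\circ\|_N .
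$$

Lemma 2 and (S2) then bound the contribution of $h^\circ$ by $O_p(n_2^{1/2})\Delta$. Hence

$$
|\Psi'(0)|\le O_p(1)\big(n_1^{1/2}|\theta-\theta_0|+n_2^{1/2}\Delta\big). \tag{S7}
$$

*Step 3: the second derivative.* The value $-\Psi''(t)$ is the minimum over $v$ of (S3), evaluated at the maximizing weights. Let $F_n$ be the empirical distribution of the $Y_{2j}$. Since $\pi_{ji}\gtrsim n^{-1}$,

$$
-\Psi''(t)\gtrsim n_2D(h^\circ;F_n,P_n)\qquad(0\le t\le1).
$$

Replace the four empirical measures in $D$ one at a time, using Lemma 2, (S5) and $n_2\ge n/2$. This gives

$$
D(h^\circ;F_n,P_n)\ge D(h^\circ;F,\bar G)-O_p(n^{-1/2})\|h^\circ\|_N^2 .
$$

Now $F\ge c_0U_{\mathcal Y}$ and $\bar G\gtrsim U_B$. By (S2), with probability tending to one uniformly over $\mathcal P$,

$$
-\Psi''(t)\ge cn_2\Delta^2\quad\text{for all }\theta\in\Theta\text{ and }t\in[0,1]. \tag{S8}
$$

*Step 4: conclusion.* By Condition 3, the $H^{d+1}(\Theta)$ norm of $\ell_1-{\rm E}\ell_1$ has second moment $O(n_1)$. Sobolev embedding bounds its Lipschitz constant by $O_p(n_1^{1/2})$. Condition 2 then gives

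$$
\ell_1(\theta)-\ell_1(\theta_0)\le O_p(n_1^{1/2})|\theta-\theta_0|-cn_1|\theta-\theta_0|^2 .
$$

Let $S^2=n_1|\widehat\theta-\theta_0|^2+n_2\Delta(\widehat\theta,\theta_0)^2$. On the event (S8), this bound and (S7) imply

$$
0\le\ell_{\rm pr}(\widehat\theta)-\ell_{\rm pr}(\theta_0)\le O_p(1)S-cS^2 .
$$

Thus $S\le O_p(1)$ on that event, which proves the theorem. ∎

### S4 Proof of Theorem 2

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Decompose $h=K_{\theta_0}-K_{\theta_1}$ as in (S1). Take $F=U_{\mathcal Y}$, $G_0=U_B$ and $dG_1\propto e^b\,dG_0$. Since $\sup|b|\lesssim|\theta_0-\theta_1|\le c_1$, both $(\theta_0,G_0,F)$ and $(\theta_1,G_1,F)$ belong to $\mathcal P$ when $c_1$ is small.

Under the second triple, the distribution (1) is proportional to $e^{K_{\theta_1}+b}dG_0$, and hence to $e^{K_{\theta_0}-h^\circ}dG_0$. It is therefore the tilt by $-h^\circ(y,\cdot)$ of the corresponding distribution under the first triple.

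By Hoeffding's lemma, the Kullback–Leibler divergence from a distribution to its tilt by $\varphi$ is $\log{\rm E}e^\varphi-{\rm E}\varphi\le\sup|\varphi|^2/2$. Together with Condition 2, this bounds the divergence between the two distributions of the full data by

$$
Cn_1|\theta_0-\theta_1|^2+\tfrac12n_2\Delta(\theta_0,\theta_1)^2 .
$$

For small $c_1$, this is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$, so any test between the triples has an error probability of at least $1/4$. Apply this to the test that selects whichever of $\psi(\theta_0)$ and $\psi(\theta_1)$ is closer to $\check\psi$. ∎

Since $\Delta(\theta_0,\theta_1)\lesssim|\theta_0-\theta_1|$, perturbing the slope by $cn_2^{-1/2}$ shows that (a) always holds with $r=n_2^{-1/2}$. By Theorem 1, (b) always holds with $r=n_1^{-1/2}$. We use both facts below.

### S5 Proof of Theorem 3

*Regularity.* Condition 1 is immediate. The score in the direction $(\dot\alpha,\dot\beta,\dot\sigma)$ is

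$$
-\frac1{\sigma g(t)}\,\frac{\partial}{\partial t}\{(\dot\alpha+\dot\beta^{\rm T}x+\dot\sigma t)g(t)\},\qquad t=\frac{y-\alpha-\beta^{\rm T}x}\sigma .
$$

Its mean is a linear combination of ${\rm E}(\log g)'(\varepsilon)$ and ${\rm E}\{1+\varepsilon(\log g)'(\varepsilon)\}$. Both constants vanish, because the divergence is minimized at an interior true value and Condition 3 permits differentiation under the expectation. Taylor's theorem and Condition 3 now give the upper bound in Condition 2.

For the lower bound, the divergence dominates the squared Hellinger distance. It is therefore at least $c\|K_\theta-K_{\tilde\theta}\|^2$, with the norm taken in $L^2(U_{\mathcal Y}\times U_B)$. The map $\theta\mapsto K_\theta$ into this space is injective, by analytic continuation in $y$ and identifiability of location and scale.

Its derivative is also injective. A vanishing score makes $(\dot\alpha+\dot\beta^{\rm T}x+\dot\sigma t)g(t)$ constant in $t\in\mathbb R$ for every $x$. Positivity of $g$ forces $\dot\sigma=0$, and integrability then forces $\dot\alpha=0$ and $\dot\beta=0$. By compactness the map is bi-Lipschitz, so Condition 2 holds.

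*Consequences of (S2).* Put $w=-(\log g)''$, $\tau=(\alpha,\sigma)$ and $W_\tau(y)=\sigma^{-2}w\{(y-\alpha)/\sigma\}$. The function $w$ is not identically zero, and it is constant exactly when $g$ is normal. Direct differentiation gives

$$
\nabla_x\partial_y\Lambda_\theta(y,x)=\beta\,W_\tau(y-\beta^{\rm T}x). \tag{S9}
$$

Write $\Delta=\Delta(\theta,\tilde\theta)$. Evaluate (S9) and its first derivatives at $x=0$, and apply (S2). With suprema over $\mathcal Y$,

$$
\sup|\beta W_\tau-\tilde\beta W_{\tilde\tau}|+\sup|\beta W'_\tau-\tilde\beta W'_{\tilde\tau}|+\sup|\beta\beta^{\rm T}W'_\tau-\tilde\beta\tilde\beta^{\rm T}W'_{\tilde\tau}|\lesssim\Delta. \tag{S10}
$$

*The exceptional densities.* Suppose that $w$, $w'$ and $tw'$ are linearly dependent. Then either $w'=a_3w$ or $(t-a_3)w'=lw$, for some constants $a_3$ and $l$. The analytic solutions are multiples of $e^{a_3t}$ and of $(t-a_3)^l$, with $l$ a nonnegative integer. Integrability of $g$ forces $l$ to be even. Integrating twice gives exactly the densities in cases (i) and (ii). In case (iii), the three functions are therefore linearly independent.

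*Upper bound in case (iii).* As functions of $t=(y-\alpha)/\sigma$, the functions $W_\tau$, $\partial_\alpha W_\tau$ and $\partial_\sigma W_\tau$ are nonzero multiples of $w$, $w'$ and $2w+tw'$. By analyticity, they are linearly independent on $\mathcal Y$. By compactness, their Gram matrix is nonsingular uniformly in $\tau$.

Expand each coordinate of the first term of (S10) around $\tau$. This gives

$$
\Delta\gtrsim|\beta_j-\tilde\beta_j|+|\tilde\beta_j|\,|\tau-\tilde\tau|-C|\tilde\beta_j|\,|\tau-\tilde\tau|^2\qquad(j\le p).
$$

Hence $|\beta-\tilde\beta|\lesssim\Delta$ whenever $|\tau-\tilde\tau|\le1/C$. Theorem 1 yields the rate $n_2^{-1/2}$.

*Upper bound in case (ii).* This argument applies to every nonnormal $g$. Analyticity and compactness bound both $\sup|W_\tau|$ and $\sup|W'_\tau|$ away from zero. The first term of (S10) gives

$$
|\beta-\tilde\beta|\lesssim\Delta+|\tilde\beta|\,|\theta-\tilde\theta|. \tag{S11}
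$$

For the other two terms, use the identity

$$
\beta\beta^{\rm T}W'_\tau-\tilde\beta\tilde\beta^{\rm T}W'_{\tilde\tau}=\beta(\beta W'_\tau-\tilde\beta W'_{\tilde\tau})^{\rm T}+(\beta-\tilde\beta)\tilde\beta^{\rm T}W'_{\tilde\tau}.
$$

It shows that

$$
|\tilde\beta|\,|\beta-\tilde\beta|\lesssim\Delta. \tag{S12}
$$

Multiplying (S11) by $|\beta-\tilde\beta|$ and using (S12), we obtain $|\beta-\tilde\beta|^2\lesssim\Delta\,|\theta-\tilde\theta|$. Theorem 1 yields the rate $(n_1n_2)^{-1/4}$.

Taking $\tilde\theta$ to be a fixed true value also proves the pointwise assertion after Theorem 3. Use (S11) if $\tilde\beta=0$, and (S12) otherwise.

*Lower bounds in cases (i) and (ii).* Fix an interior $\tau$ and a small $\delta>0$.

- If $w\propto e^{a_3t}$ with $a_3\ne0$, set $\tilde\tau=(\alpha+\delta,\sigma)$ and $\lambda=e^{-a_3\delta/\sigma}$.
- If $w\propto(t-a_3)^l$ with $l\ge0$, set $\tilde\tau=(\alpha-a_3\delta,\sigma+\delta)$ and $\lambda=\{\sigma/(\sigma+\delta)\}^{l+2}$.

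In both cases, $W_{\tilde\tau}=\lambda W_\tau$ on $\mathbb R$ and $|\lambda-1|\asymp\delta$. Take $|\beta|=s$ small and $\tilde\beta=\beta/\lambda$. Then $|\theta-\tilde\theta|\lesssim\delta$ and $|\beta-\tilde\beta|\asymp s\delta$.

The two mixed derivatives (S9) differ by

$$
\beta\{W_\tau(y-\beta^{\rm T}x)-W_\tau(y-\tilde\beta^{\rm T}x)\}.
$$

Integrating in $y$ from $y_0$ and in $x$ from $0$ gives $\Delta\lesssim s^2\delta$, and gives $\Delta=0$ in the normal case.

Let $\delta=cn_1^{-1/2}$. Choose $s=c$ in case (i), and $s=c(n_1/n_2)^{1/4}$ in case (ii). For small $c$, Theorem 2 applies. The separations $s\delta$ are of order $n_1^{-1/2}$ and $(n_1n_2)^{-1/4}$, respectively. ∎

### S6 Proof of Theorem 4

Conditions 1 and 3 hold because the natural parameter stays in a compact subset of the interior of its domain. The divergence in Condition 2 is of order $\int\{\alpha-\tilde\alpha+(\beta-\tilde\beta)^{\rm T}x\}^2dG\asymp|\theta-\tilde\theta|^2$, so that condition also holds.

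Put $\eta=\beta/V(\alpha)$ and $R(\alpha,z)=L\{\alpha+zV(\alpha)\}-L(\alpha)$. Then

$$
\Lambda_\theta(y,x)=(y-y_0)R(\alpha,\eta^{\rm T}x).
$$

For two parameter values, write $s=|\eta|$, $\delta=|\alpha-\tilde\alpha|$ and $\Delta=\Delta(\theta,\tilde\theta)$.

*Basic inequalities.* Let $Q_j(\alpha)=\partial_z^jR(\alpha,0)=V(\alpha)^jL^{(j)}(\alpha)$. Thus $Q_1=1$ and $Q_2=-V'$. Applying (S2) to the gradient at $x=0$ gives $|\eta-\tilde\eta|\lesssim\Delta$. Consequently,

$$
|\beta-\tilde\beta|\lesssim\Delta+\mathcal E,\qquad\mathcal E=s|V(\alpha)-V(\tilde\alpha)|. \tag{S13}
$$

This proves case (i).

Apply (S2) next to the $j$th derivative at $x=0$ in the direction of $\eta$. Using $|\eta-\tilde\eta|\lesssim\Delta$ again, we obtain $s^j|Q_j(\alpha)-Q_j(\tilde\alpha)|\lesssim\Delta$ for each fixed $j$.

Define $q_0=V'$ and $q_{j+1}=Vq_j'$. The identity $VQ_j'=Q_{j+1}-jQ_2Q_j$ shows by induction that $q_j$ is a polynomial in $Q_2,\ldots,Q_{j+2}$. Since $s$ and these functions are bounded,

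$$
s^{j+2}|q_j(\alpha)-q_j(\tilde\alpha)|\lesssim\Delta\qquad\text{for each fixed }j\ge0. \tag{S14}
$$

*Upper bound in case (iii).* By Theorem 1 and (S13), it suffices to bound $\mathcal E$ when $\delta\lesssim n_1^{-1/2}$, $\Delta\lesssim n_2^{-1/2}$ and $n_1$ is large. Fix small neighborhoods of the zeros of $V''$. The segment between $\alpha$ and $\tilde\alpha$ then either lies in one of them or satisfies $|V''|\ge c$ throughout.

In the second case, (S14) with $j=0$ gives $s^2\delta\lesssim\Delta$. Thus $\mathcal E\lesssim s\delta\lesssim(\Delta\delta)^{1/2}\lesssim\rho_0$.

Now suppose that the segment is near a zero $a$ of order $k$. Put $m=\max(|\alpha-a|,|\tilde\alpha-a|)$, so that $m\ge\delta/2$. By induction, $q_j'$ vanishes to order exactly $k-j$ at $a$, for $0\le j\le k$. If $k-j$ is even, $q_j'$ does not change sign near $a$. At least a quarter of the segment lies at distance $m/2$ or more from $a$. Therefore (S14) implies

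$$
s^{j+2}\,\delta\,m^{k-j}\lesssim\Delta\qquad(0\le j\le k,\ k-j\text{ even}). \tag{S15}
$$

Suppose first that $V'(a)\ne0$. Taking $j=k$ gives

$$
\mathcal E\lesssim s\delta\lesssim(\Delta\delta^{k+1})^{1/(k+2)}\lesssim\rho_k .
$$

For $k\ge2$ there is a second bound. If $s\ge\delta$, take $j=k$. If $s<\delta$, take $j\in\{0,1\}$ with the parity of $k$, so that $j+2\le(k+3)/2$. With either choice,

$$
(s\delta)^{(k+3)/2}\le s^{j+2}\delta^{k+1-j}\lesssim\Delta.
$$

Hence $\mathcal E\lesssim n_2^{-1/(k+3)}$.

Suppose next that $V'(a)=0$, so that $\mathcal E\lesssim s\delta m^{k+1}$. If $k$ is even, (S15) gives $s^2\delta m^k\lesssim\Delta$. The same inequality follows from (S14) whenever $\delta\le m/2$, since $V''$ then has constant sign and size of order $m^k$ on the segment. In both situations, $\mathcal E^2\lesssim\Delta\delta\lesssim\rho_0^2$.

It remains to treat odd $k$ with $\delta>m/2$. Here (S15) with $j=1$ gives $s^3\delta^k\lesssim\Delta$, and so

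$$
\mathcal E\lesssim s\delta^{k+2}\lesssim\Delta^{1/3}\delta^{(2k+6)/3}\lesssim n_1^{-(k+3)/3}n_2^{-1/6}.
$$

This completes the upper bound.

*Lower bounds.* Take $\eta=\tilde\eta$ with small length $s$. Then $|\theta-\tilde\theta|\lesssim\delta$ and $|\beta-\tilde\beta|=s|V(\alpha)-V(\tilde\alpha)|$. Moreover, $\Delta\lesssim\sup_{|z|\le s}|R(\tilde\alpha,z)-R(\alpha,z)|$, and

$$
\partial_tR(t,z)=\frac{V(t)+zV(t)V'(t)-V\{t+zV(t)\}}{V(t)\,V\{t+zV(t)\}}. \tag{S16}
$$

In each construction below, $c$ is chosen small enough that both parameters lie in $\Theta$ and Theorem 2 applies.

If $V$ is affine and nonconstant, (S16) vanishes. The choices $s=c$ and $\delta=cn_1^{-1/2}$ prove case (ii).

In general, (S16) is $O(z^2)$, so $\Delta\lesssim s^2\delta$. In case (iii), choose an interior $\alpha$ with $V'(\alpha)\ne0$. Taking $\delta=cn_1^{-1/2}$ and $s=c(n_1/n_2)^{1/4}$ gives the lower bound $\rho_0$.

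Now let $a$ be an interior zero of $V''$ of order $k$, and let $\alpha\le a\le\tilde\alpha$. For $t\in[\alpha,\tilde\alpha]$ and $|z|\le s$, Taylor's theorem in (S16) gives

$$
\partial_tR(t,z)=-\tfrac12z^2V''(t)+O\{s^3(s+\delta)^{k-1}\}.
$$

Integrating in $t$, we obtain

$$
\Delta\lesssim s^2|V'(\tilde\alpha)-V'(\alpha)|+s^3\delta(s+\delta)^{k-1}. \tag{S17}
$$

If $k$ is odd, $V'$ has a strict local extremum at $a$. For every small $\delta$, the intermediate value theorem supplies $\alpha<a<\tilde\alpha=\alpha+\delta$ with $V'(\alpha)=V'(\tilde\alpha)$. Call this a balanced pair. For such a pair, the first term of (S17) vanishes. Three cases remain.

1. Let $V'(a)\ne0$ and $k=1$. Take a balanced pair with $\delta=cn_1^{-1/2}$, and put $s=c(n_1/n_2)^{1/6}$. Then $\Delta\lesssim s^3\delta=c^4n_2^{-1/2}$. The separation is of order $s\delta\asymp\rho_1$.

2. Let $V'(a)\ne0$ and $k\ge2$. Put
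$$
\delta_*=\min\{n_1^{-1/2},n_2^{-1/(2k+6)}\},\qquad s_*=(n_2^{-1/2}/\delta_*)^{1/(k+2)},
$$
so that $\delta_*\le s_*\le1$. Take $\alpha=a$, $\delta=c\delta_*$ and $s=cs_*$. Then $\Delta\lesssim s^2\delta^{k+1}+s^{k+2}\delta\lesssim c^{k+3}n_2^{-1/2}$. The separation is of order $s_*\delta_*=\min\{\rho_k,n_2^{-1/(k+3)}\}$.

3. Let $V'(a)=0$ and let $k$ be odd. If $n_2<n_1^{k+3}$, then $r_a\le n_2^{-1/2}\le\rho_0$, and there is nothing to prove. Otherwise take a balanced pair with $\delta=cn_1^{-1/2}$, and put $s=c(n_1^k/n_2)^{1/6}\le\delta$. Then $\Delta\lesssim s^3\delta^k=c^{k+3}n_2^{-1/2}$. Since $V'$ has a zero of even order $k+1$ at $a$, the separation is of order $s\delta^{k+2}\asymp r_a$. ∎

### S7 Proof of Theorem 5

Let $S_v$ be the parametric score in the direction $v$. A perturbation of $G$ with score $u$ gives the total score $S_v+u-{\rm E}u$ in $\mathcal D_1$, and $S_v+u-{\rm E}(S_v+u\mid Y_2)$ in $\mathcal D_2$. Scores for $F$ are orthogonal to the latter. With $\lambda=(1-\kappa)/\kappa$, the efficient information therefore satisfies $\kappa^{-1}v^{\rm T}\Sigma_\kappa v=\mathcal I_\lambda(v)$, where

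$$
\mathcal I_\lambda(v)={\rm E}S_v(Y_1,X_1)^2+\inf_u\big[{\rm Var}\,u(X_1)+\lambda\,{\rm E\,Var}\{S_v(Y_2,X_2)+u(X_2)\mid Y_2\}\big].
$$

This quadratic form increases with $\lambda$, which proves monotonicity.

Use the coordinates $\eta=\beta/\sigma^2$, $\gamma_1=\alpha/\sigma^2$ and $\gamma_2=-1/(2\sigma^2)$. For $v=(\dot\eta,\dot\gamma_1,\dot\gamma_2)$,

$$
S_v(y,x)=y\,\dot\eta^{\rm T}x+T(y)-\mu_v(x),\qquad T(y)=\dot\gamma_1y+\dot\gamma_2y^2,
$$

where $\mu_v(x)={\rm E}\{Y_1\dot\eta^{\rm T}x+T(Y_1)\mid X_1=x\}$. The distributions (1) have densities bounded below with respect to $G$. Hence

$$
{\rm E\,Var}(S_v+u\mid Y_2)\gtrsim{\rm Var}(Y_2){\rm Var}_G(\dot\eta^{\rm T}X)+{\rm Var}_G\{({\rm E}Y_2)\dot\eta^{\rm T}X-\mu_v+u\}.
$$

If $\dot\eta\ne0$, it follows that $\mathcal I_\lambda(v)\uparrow\infty$. If $\dot\eta=0$, the choice $u=\mu_v$ gives

$$
\mathcal I_\lambda(v)\le{\rm Var}\,T(Y_1). \tag{S18}
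$$

In this case, the preceding inequality forces near-minimizers $u$ to converge to $\mu_v$ in $L^2(G)$ modulo constants. Thus $\mathcal I_\lambda(v)\uparrow{\rm Var}\,T(Y_1)$.

For $z\in\mathbb R^p$, let $\dot\beta$ be the derivative of $\beta$ in the direction $v$. Then

$$
\kappa z^{\rm T}(\Sigma_\kappa^{-1})_{\beta\beta}z=\sup_v\{2z^{\rm T}\dot\beta-\mathcal I_\lambda(v)\}.
$$

The maximizers are bounded, because $\mathcal I_\lambda\ge\mathcal I_0$ and $\mathcal I_0$ is positive definite. The objectives are continuous and decrease with $\lambda$. Passing to a convergent subsequence of maximizers shows that the limit and the supremum can be interchanged.

When $\dot\eta=0$, we have $\dot\beta=2\sigma^2\beta\dot\gamma_2$ and $\min_{\dot\gamma_1}{\rm Var}\,T(Y_1)=J\dot\gamma_2^2$. The limit is therefore

$$
\sup_{\dot\gamma_2}\{4\sigma^2(z^{\rm T}\beta)\dot\gamma_2-J\dot\gamma_2^2\}=4\sigma^4(z^{\rm T}\beta)^2/J. \qquad ∎
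$$

The lower bound by (4) uses only (S18). That inequality also holds when $X_1$ and $Y_2$ are normal, since the quadratic function $\mu_v$ is then, after centering, the score of a normal submodel for $G$. This justifies Section 4.2.

### S8 Calculations for Section 4.1

*Error densities.* The parameter derivatives of $K_\theta$ are combinations, with bounded coefficients, of $1$ and the functions $t^i(\log g)^{(j)}(t)$ with $i\le j$. Here $t$ is an increasing affine function of $\varepsilon$ with bounded coefficients.

- For normal, logistic and tilted exponential power errors, these terms grow at most polynomially, and all moments exist.
- For Student errors, they grow at most logarithmically.
- For log-gamma errors, all polynomial moments exist, and ${\rm E}e^{ca_3\varepsilon}<\infty$ for every $c>0$.

Condition 3 follows in each case. For logistic and Student errors, $w$ is bounded and nonconstant, so Theorem 3(iii) applies. Weibull regression has $g(t)=\exp(t-e^t)$ on the log scale.

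*Poisson and exponential outcomes.* The Poisson model with identity link has $V(t)=t$ on $t>0$. The exponential model with log link has $L(t)=-e^{-t}$ and $V(t)=e^t$.

*Cauchit link.* With $\zeta=\arctan t$, we have $V=(1+t^2)(\pi^2/4-\zeta^2)/\pi$ and

$$
\pi V''/2=\pi^2/4-\zeta^2-\zeta\sin2\zeta-\cos^2\zeta .
$$

The right side is even, vanishes at $\zeta=\pi/2$, and has derivative $-4\zeta\cos^2\zeta$. Hence $V''>0$ on $\mathbb R$.

*Complementary log-log link.* With $z=e^t$, we have $V=(1-e^{-z})/z$ and

$$
V'=-\frac{e^z-1-z}{ze^z}<0,\qquad V''=\frac{e^z-1-z-z^2}{ze^z}.
$$

The function $(e^z-1-z-z^2)/z^2=-1/2+\sum_{j\ge3}z^{j-2}/j!$ increases from $-1/2$ to $\infty$ with positive derivative. Thus $V''$ has exactly one zero, at $z\approx1.793$, and it is simple.

*Probit link.* Here $V=\Phi(1-\Phi)/\phi$ is even, and $V'=1-2\Phi+tV$. For $Z=V''$, repeated differentiation gives

$$
Z=V+tV'-2\phi,\qquad Z''=tZ'+3Z+2(1-t^2)\phi. \tag{S19}
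$$

Direct evaluation gives

$$
Z(0)=\frac{\pi-4}{2(2\pi)^{1/2}}<0,\qquad Z(1)=2V(1)+1-2\Phi(1)-2\phi(1)\approx-0.063<0 .
$$

Suppose that $Z$ had a first zero $t_0$ in $(0,1)$. Then $Z'(t_0)\ge0$, and (S19) would keep both $Z$ and $Z'$ positive on $(t_0,1]$. This contradicts $Z(1)<0$.

Suppose next that a zero $t_0>1$ had $Z'(t_0)\le0$. Then (S19) would keep both $Z$ and $Z'$ negative for all $t>t_0$, forcing $V\to-\infty$. This contradicts $V>0$.

Every positive zero of $Z$ is therefore a simple upcrossing, so there is at most one. There is at least one, because a positive function on $\mathbb R$ cannot be strictly concave. At this zero $V'<0$, since $V'(0)=0$ and $Z<0$ between the origin and the zero. Numerical evaluation locates it at approximately $1.45$, and symmetry gives the negative zero.
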